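# Simultaneous estimation of canonical vectors with different sparsity patterns: statistical and computational limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian discriminant analysis with $G$ groups and $p\gg N$ when each canonical vector involves its own small set of variables. Convex multi-group methods estimate the canonical vectors up to an unknown rotation, which hides the individual sparsity patterns. We construct a semidefinite relaxation of the lasso over all rotations and prove an oracle inequality for it. The inequality needs no restricted eigenvalue, eigengap, rank or overlap condition. For canonical vectors with disjoint supports of size $k$, the squared error is $(kG^{3/2}+G^2)/N$ up to logarithms. Row-wise convex penalties incur $kG^2/N$, whereas the minimax rate is $(kG\log p+G^2)/N$. Under the bipartite planted clique conjecture, no polynomial-time estimator improves the exponent $3/2$. We also determine, up to factors $G^{o(1)}$, the sample size per group at which the Bayes risk becomes attainable. It is $k+G$ for unrestricted classifiers and, under the same conjecture, $k\sqrt G+G$ for polynomial-time classifiers.

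## 1 Introduction

Linear discriminant analysis describes the differences among $G$ groups through at most $G-1$ canonical vectors. When there are many groups, different contrasts may well be carried by different variables. Each canonical vector can then be sparse although the total number of relevant variables is large.

The sequential methods of Witten and Tibshirani (2011) and Clemmensen et al. (2011) allow every vector its own support, but they are nonconvex. Gaynanova, Booth and Wells (2016) observed that the canonical vectors have a closed form up to a rotation. Their convex method, MGSDA, estimates this form under a row-wise penalty, so all vectors share one support. Further theory for a common support is due to Gaynanova and Kolar (2015), Mai, Yang and Zou (2019) and Gaynanova (2020). Cai and Zhang (2019) and Bing, Li and Wegkamp (2024) allow different supports, but for the coefficients of prespecified group contrasts or indicators. These coefficients generally mix all the canonical vectors.

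The first extension proposed by Gaynanova, Booth and Wells is to let the sparsity patterns differ, and they suggest adding an entrywise $\ell_1$ penalty. The obstacle is the rotation that makes their method convex. If each canonical vector has $k$ nonzero entries, there are about $kG$ in all, but the rotated matrix can have about $kG^2$.

This article determines how much of the lost sparsity can be recovered. It provides:

(a) one convex program that estimates all canonical vectors and adapts to their individual sparsity;

(b) minimax rates, and a proof that the suggested entrywise penalty does not attain them;

(c) a reduction showing that the exponent of $G$ attained by the program is optimal in polynomial time, for both estimation and classification, under the bipartite planted clique conjecture.

The table summarizes the results, omitting logarithms and factors $G^{o(1)}$.

| | Error, total $\ell_1$ norm $R$ | Error, disjoint supports of size $k$ | Sample size per group for classification |
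|---|---|---|---|
| Row-wise convex penalties (lower bound) | $RG^{1/2}/\sqrt N$ | $kG^2/N$ | |
| Best in polynomial time | $RG^{1/4}/\sqrt N+G^2/N$ | $(kG^{3/2}+G^2)/N$ | $k\sqrt G+G$ |
| Minimax | $R/\sqrt N+G^2/N$ | $(kG+G^2)/N$ | $k+G$ |

The closest optimization problem that we know is the convex matrix factorization of Bach, Mairal and Ponce (2008). Like d'Aspremont et al. (2007), they penalize the entrywise $\ell_1$ norm of a lifted matrix, and we use the same device. Richard, Obozinski and Vert (2014) obtain statistical bounds for tighter factorization norms that are NP-hard to compute. Bochkina and Ritov (2009) seek sparsity in an unknown basis through the trace norm, and Vu and Lei (2013) study column-sparse principal subspaces. Our program differs in lifting the loss together with the penalty, and in replacing the rotation by a decomposition of the identity across sparsity levels. The hardness results follow the approach of Berthet and Rigollet (2013) and Ma and Wu (2015).

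Section 2 introduces the estimator, Section 3 states the bounds, and Section 4 discusses what remains open. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Notation

For a matrix $V$, $v_j$ is its $j$th row, $\|V\|_1=\sum_{ij}|v_{ij}|$, $\|V\|_{\max}=\max_{ij}|v_{ij}|$ and $\|V\|_{2,1}=\sum_j\|v_j\|_2$. We write $\langle A,B\rangle=\operatorname{Tr}(A^tB)$ and, for $A\succeq0$, $\|V\|_A^2=\operatorname{Tr}(V^tAV)$. The orthogonal group is $\mathbb O^r$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $r=G-1$.

### 2.2 Estimation problem

We observe $n\ge4$ independent vectors from each of the distributions $N(\mu_g,\Sigma_W)$, $g=1,\dots,G$, on $\mathbb R^p$. The groups are equally likely and $N=nG$. The matrix $\Sigma_W$ is unknown and positive definite, with diagonal entries at most one.

Let $\Gamma$ be a $G\times r$ matrix of orthonormal contrasts, and set
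$$\Delta=G^{-1/2}[\mu_1,\dots,\mu_G]\Gamma,\qquad D=G^{-1/2}[\bar X_1,\dots,\bar X_G]\Gamma .$$
With $W$ the pooled within-group sample covariance, the total covariance matrices are
$$\Sigma=\Sigma_W+\Delta\Delta^t,\qquad T=(1-G/N)W+DD^t .$$

The canonical vectors $\Psi=[\psi_1,\dots,\psi_q]$ are eigenvectors of $\Sigma_W^{-1}\Delta\Delta^t$ for its nonzero eigenvalues $\gamma_1\ge\dots\ge\gamma_q$, normalized by $\Psi^t\Sigma_W\Psi=I$. Put $\Lambda=\operatorname{diag}(\gamma_i)$. The singular value decomposition of $\Sigma_W^{-1/2}\Delta$ gives an $r\times q$ matrix $P$ with orthonormal columns such that
$$\Sigma_W^{-1}\Delta=\Psi\Lambda^{1/2}P^t,\qquad V^*:=\Sigma^{-1}\Delta=\Psi\Lambda^{1/2}(I+\Lambda)^{-1}P^t. \tag{1}$$
This is the closed form of Gaynanova, Booth and Wells, and $V^*$ is the target of MGSDA. Our loss is
$$\mathcal L(V)=\|V-V^*\|_\Sigma^2 .$$

The loss controls classification. Let $\hat h_V$ assign $x$ to the group minimizing $(x-\bar X_g)^tV(V^tWV)^+V^t(x-\bar X_g)$. Its excess risk is its error probability minus that of the Bayes rule.

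**Proposition 1.** *If $V\in\mathbb R^{p\times r}$ is fixed, the expected excess risk of $\hat h_V$ is at most $C\{(1+\gamma_1)\mathcal L(V)^{1/2}+G/\sqrt N\}$.*

We use three parameter classes. When eigenvalues are tied, a condition need only hold for some choice of $\Psi$.

- $\mathcal A(R)$: $\sum_i\sqrt{\gamma_i}\|\psi_i\|_1\le R$.
- $\mathcal C(k,L)$: $\|\psi_i\|_1^2\le k$ for all $i$, and $\sum_i\gamma_i\le L$.
- $\mathcal D(k)$: the $\psi_i$ have disjoint supports of size at most $k$, and $\Sigma_W\succeq\phi I$ for a given $\phi\in(0,1]$.

The first two classes allow arbitrary overlaps and approximate sparsity. By the Cauchy–Schwarz inequality, $\mathcal C(k,L)\subset\mathcal A(\sqrt{kGL})$.

### 2.3 Proposed estimation criterion

Let $f(V)=\frac12\|V\|_T^2-\langle D,V\rangle$, and define
$$\|V\|_{\rm rot}=\min_{O\in\mathbb O^r}\|VO\|_1 .$$
By (1), $\|V^*\|_{\rm rot}\le R$ on $\mathcal A(R)$. This suggests the estimator
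$$\tilde V\in\arg\min_V\ f(V)+\lambda\|V\|_{\rm rot}. \tag{2}$$

The penalty in (2) is not convex, and its convex envelope is $\|V\|_{2,1}$. Indeed, $\|V\|_{\rm rot}\ge\|V\|_{2,1}$, with equality when $V$ has one nonzero row; compare Bach, Mairal and Ponce (2008, Section 3.2). Convexifying the penalty alone therefore leads back to MGSDA.

We relax the whole criterion instead. Write $V=\sum_i\beta_iu_i^t$ with $u_1,\dots,u_r$ orthonormal, and sort the terms into levels $m$ according to $\|\beta_i\|_1$. Within level $m$, form
$$M_m=\sum\beta_i\beta_i^t,\qquad V_m=\sum\beta_iu_i^t,\qquad U_m=\sum u_iu_i^t .$$
These matrices satisfy the convex constraints
$$\begin{pmatrix}M_m&V_m\\V_m^t&U_m\end{pmatrix}\succeq0\quad\text{for all }m,\qquad \sum_mU_m\preceq I_r. \tag{3}$$
Take $a_m=m^2/(\lambda N)$ for $m=1,\dots,\lceil\sqrt N\rceil$, and minimize
$$\sum_m\Big\{\frac12\langle T,M_m\rangle-\langle D,V_m\rangle+\frac\lambda2\Big(\frac{\|M_m\|_1}{a_m}+a_m\operatorname{Tr}U_m\Big)\Big\} \tag{4}$$
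over all matrices satisfying (3). The proposed estimator is $\hat V=\sum_mV_m$, evaluated at any feasible point whose value is within $1/N$ of the minimum.

**Proposition 2.** *Let $V=\sum_i\beta_iu_i^t$ with orthonormal $u_i$ and $\lambda\max_i\|\beta_i\|_1\le1$. The minimum of (4) is at most $f(V)+\lambda\sum_i\|\beta_i\|_1+2r/N$.*

### 2.4 Connection with row-wise penalties

MGSDA and its suggested extension minimize $f(V)+\sum_j\Omega_j(v_j)$ with $\Omega_j(v)=\lambda_1\|v\|_2+\lambda_2\|v\|_1$. They use $W+DD^t$ in place of $T$, and the next result holds for either choice. It gives these methods the advantage of knowing the relevant variables.

**Proposition 3.** *Let $G\ge C$, $N\ge CkG$ and $p\ge kG$, and let $\Omega_j:\mathbb R^r\to\mathbb R$ be nonrandom convex functions. Put $R=kG^{3/2}/\sqrt N$. There is a parameter in $\mathcal D(k)\cap\mathcal A(R)$, with $\Sigma_W=I$, at which the minimizer $V$ of $f(V)+\sum_j\Omega_j(v_j)$ over the relevant variables satisfies*
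$$\mathcal L(V)\ge c\,kG^2/N=c\,R\sqrt{G/N}$$
*with probability at least $1/2$.*

### 2.5 Optimization

Problem (4) is a strictly feasible semidefinite program with $\lceil\sqrt N\rceil$ blocks of order $p+r$. Its unpenalized part is at least $-r/2$, because $\sum M_m\succeq(\sum V_m)(\sum V_m)^t$ and $T\succeq DD^t$. The penalty therefore bounds all nearly optimal points. Standard methods reach accuracy $1/N$ in polynomial time.

## 3 Theory

Fix $\eta\in(0,1)$ and put
$$\ell=\log(2p/\eta),\qquad \epsilon_N^2=G\{G+\log(2/\eta)\}/N .$$
We analyze (2) and (4) together, writing $\bar V$ for either estimator. For a sufficiently large absolute constant $C_0$, assume:

**(C1)** $N\ge C_0(G+\ell)$.

**(C2)** Either $\bar V=\hat V$ and $\lambda\ge C_0\{(G\ell)^{1/4}+\ell^{1/2}\}/\sqrt N$, or $\bar V=\tilde V$ and $\lambda\ge C_0\sqrt{\ell/N}$.

**Theorem 1.** *Assume (C1) and (C2). With probability at least $1-\eta$,*
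$$\mathcal L(\bar V)\le C\{\mathcal L(V)+\lambda\|V\|_{\rm rot}+\epsilon_N^2\}$$
*for every $V$ for which the expression in braces is at most one. In particular, $\mathcal L(\bar V)\le C(\lambda R+\epsilon_N^2)$ on $\mathcal A(R)$ whenever $\lambda R+\epsilon_N^2\le1$.*

The constant does not depend on the conditioning of $\Sigma_W$ or on the canonical eigenvalues. The tuning parameter does not depend on the sparsity. With the same tuning, disjoint supports give a rate of order $1/N$.

**Theorem 2.** *Assume (C1) and (C2), and let the parameter lie in $\mathcal D(k)$. Suppose that $N\ge C_0k^2\ell/\phi^2$ and $\lambda^2kG/\phi+\epsilon_N^2\le c$. With probability at least $1-\eta$,*
$$\mathcal L(\bar V)\le C(\lambda^2kG/\phi+\epsilon_N^2).$$

For fixed $\eta$ and $\phi$ and the smallest permitted $\lambda$, the rates are
$$\frac{kG(\sqrt{G\log p}+\log p)+G^2}{N}\ \text{ for }\hat V,\qquad \frac{kG\log p+G^2}{N}\ \text{ for }\tilde V .$$
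The next theorem shows that the rates of $\tilde V$ are minimax.

**Theorem 3.** *Let $N\ge\max(C,G^2)$ and $p\ge N^2$. For every estimator, each bound below holds with probability at least $1/2$ at some parameter of the stated class.*

1. *On $\mathcal A(R)$ with $\max(G^{3/2},\sqrt{\log p})/\sqrt N\le R\le\sqrt{N/\log p}$, the loss is at least $c\{R\sqrt{\log(p)/N}+G^2/N\}$.*
2. *On $\mathcal D(k)$ with $kG\log p\le N$, the loss is at least $c(kG\log p+G^2)/N$.*

The additional factor paid by $\hat V$ has a computational explanation. We use a weak form of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**(H)** Fix $\varepsilon>0$. Let $m_1,m_2\to\infty$ be polynomially related, and let $k_i\le m_i^{1/2-\varepsilon}$. Consider testing an $m_1\times m_2$ matrix of independent fair bits against the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one. For every randomized polynomial-time test, the sum of the two error probabilities has a positive lower limit.

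As is customary for such reductions, algorithms may use real arithmetic and draw Gaussian variables. Parameter sequences are assumed computable in polynomial time.

**Theorem 4.** *Assume (H) and fix $\varepsilon\in(0,1/4)$. Let $G\to\infty$ with $G^2\le N$ and $N^3\le p\le G^{O(1)}$. For every polynomial-time estimator, each bound below holds with probability tending to one along some sequence of parameters in the stated class.*

1. *On $\mathcal A(R)$ with $G^{3/2}/\sqrt N\le R\le\sqrt N/G^{1/4}$, the loss is at least $RG^{1/4-\varepsilon}/\sqrt N$.*
2. *On $\mathcal D(k)$ with $\log^2G\le k\le N/G^{3/2}$, the loss is at least $kG^{3/2-\varepsilon}/N$.*

The same gap holds for classification, including rules that never estimate a canonical vector. We take $L=\log^2G$, so that the class contains problems whose Bayes error tends to zero.

**Theorem 5.** *Fix rational $x,y>0$ and $z>2x+4$. Let $k=\lceil G^x\rceil$, $n=\lceil G^y\rceil$, $p=\lceil G^z\rceil$ and $G\to\infty$. Consider the supremum over $\mathcal C(k,\log^2G)$ of the expected excess risk.*

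1. *If $y>\max(1,x)$, it tends to zero for $\hat h_{\tilde V}$. If $y<\max(1,x)$, it tends to one for every classifier.*
2. *If $y>\max(1,x+1/2)$, it tends to zero for $\hat h_{\hat V}$. If $y<\max(1,x+1/2)$ and (H) holds, it tends to one for every classifier that is trained and evaluated in polynomial time.*

*Here $\tilde V$ and $\hat V$ are computed from one half of each group, with $\eta=1/p$ and the smallest $\lambda$ in (C2). The rule $\hat h$ uses the other half.*

## 4 Discussion

Separate sparsity patterns are compatible with simultaneous convex estimation. For disjoint supports with $k=G$, the worst-case loss of the row-wise penalties in Proposition 3 vanishes only if $n\gg G^2$. Up to logarithms, program (4) needs $n\gg G^{3/2}$ and the nonconvex estimator (2) needs $n\gg G$.

Three questions remain open. First, the fast rate of Theorem 2 is proved only for disjoint supports and $N\gtrsim k^2\log p$, although Theorems 1 and 5 need neither condition. Second, the computational bounds are conditional on (H) and take $p$ to be a large power of $G$. Better algorithms may exist for smaller $p$. Third, we have not studied (4) numerically, and applications with large $p$ would need a specialized solver.

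## Appendix A

We use four standard facts.

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** Let $A$ have $\nu$ independent $N(0,\Sigma_0)$ rows in $\mathbb R^p$, where the diagonal entries of $\Sigma_0$ are at most one. With probability at least $1-\eta/10$,
$$\big|\|Av\|_2-\sqrt\nu\|v\|_{\Sigma_0}\big|\le C\sqrt\ell\|v\|_1\ \text{ for all }v,\qquad \|A^tA-\nu\Sigma_0\|_{\max}\le C(\sqrt{\nu\ell}+\ell).$$
The first bound is the matrix deviation inequality (Vershynin, 2018, Section 9.1), applied to the image of the $\ell_1$ ball under $\Sigma_0^{1/2}$. The second follows from Bernstein's inequality and a union bound.

**(F3)** If $O$ is Haar distributed on $SO(r)$, $r\ge3$, and $F$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(|F(O)-\mathbb EF(O)|\ge t)\le2e^{-crt^2}$ (Meckes, 2019, Theorem 5.17).

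**(F4)** The laws of $a$ draws with and without replacement from a two-colour urn of $b$ balls are within $Ca/b$ in total variation (Diaconis and Freedman, 1980).

All lower bounds use $\Sigma_W=I$ and $[\mu_1,\dots,\mu_G]=\sqrt G\Delta\Gamma^t$. In this case $\mathcal L(V)\ge\|V-V^*\|_F^2$ and $\|V^*-\Delta\|_F\le\gamma_1\|\Delta\|_F$.

Two priors will be needed. Let $d=\lfloor r/2\rfloor$, let $u_1,\dots,u_d$ be columns of a Haar matrix in $SO(r)$, and set
$$\Delta=\sqrt{\tau/N}\sum_{i=1}^d\sigma_iu_i^t. \tag{5}$$
The vectors $\sigma_i\in\{0,\pm1\}^p$ are independent of the $u_i$ and have disjoint supports $A_i$. Then $\psi_i=\sigma_i/\sqrt{|A_i|}$ and $\gamma_i=\tau|A_i|/N$.

- Under *prior I*, the $A_i$ are fixed sets of size $k$ and the signs are independent and fair.
- Under *prior II*, there are $d$ disjoint blocks of $p_0=k^2G^3$ variables. Each variable of block $i$ joins $A_i$ independently with probability $k/(2p_0)$, and all signs are positive.

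If $k\ge\log^2G$, Chernoff's bound shows that under prior II, with probability tending to one, $k/4\le|A_i|\le k$ for all $i$.

### Proof of Proposition 1

By an affine change of variables, assume that $\Sigma_W=I$, that $\sum_g\mu_g=0$, and that $V$ spans the first $s\le r$ coordinates. Let $\Pi_V$ be the projection on these coordinates.

Let $Q_0$ be the joint law of a label and an observation. Obtain $Q_1$ from it by replacing $\mu_g$ with $\Pi_V\mu_g$. Obtain $Q_2$ from $Q_1$ by using the sample means and the sample covariance $W_s$ in the first $s$ coordinates. The rule $\hat h_V$ is Bayes for $Q_2$, so its excess risk is at most $2\,\mathrm{TV}(Q_0,Q_2)$.

Since $\Delta=V^*(I+\Delta^t\Delta)$,
$$2\,\mathrm{KL}(Q_0\|Q_1)=\|(I-\Pi_V)\Delta\|_F^2\le\|(V^*-V)(I+\Delta^t\Delta)\|_F^2\le(1+\gamma_1)^2\mathcal L(V).$$
Put $\nu=N-G$. Bartlett's decomposition and Jensen's inequality give
$$2\,\mathbb E\,\mathrm{KL}(Q_2\|Q_1)=\frac sn-\mathbb E\log\det W_s\le\frac sn+\sum_{i=0}^{s-1}\log\frac{\nu}{\nu-i-2}\le\frac{CG^2}N .$$
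Pinsker's inequality and the triangle inequality complete the proof. ∎

### Proof of Proposition 2

Assign $i$ to the smallest $m$ with $a_m\ge\|\beta_i\|_1$, and form $M_m,V_m,U_m$ as in Section 2.3. Then $\sum M_m=VV^t$, so the unpenalized part of (4) equals $f(V)$. By the triangle inequality, term $i$ contributes to the penalty at most
$$\frac\lambda2\Big(\frac{\|\beta_i\|_1^2}{a_m}+a_m\Big)=\lambda\|\beta_i\|_1+\frac{\lambda(a_m-\|\beta_i\|_1)^2}{2a_m}\le\lambda\|\beta_i\|_1+\frac2N .$$
The last step uses $a_m-\|\beta_i\|_1\le2m/(\lambda N)$. ∎

### Proof of Proposition 3

Use prior I with $\tau=c_1G$ for a small constant $c_1$. It is supported on $\mathcal D(k)\cap\mathcal A(R)$, and $\|\Delta\|_F^2=dk\tau/N\ge ckG^2/N$. Restrict all matrices to the $dk$ relevant variables. Since $N\ge CkG$, we have $\gamma_1\le0.01$, and (F1) gives $\|T-I\|_{\rm op}\le0.01$ with probability at least $0.9$.

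Let $\operatorname{prox}$ apply the proximal map of $\Omega_j$ to row $j$. The minimizer satisfies $V=\operatorname{prox}(D+(I-T)V)$. Proximal maps are nonexpansive, so on the event above $\|V-\operatorname{prox}(D)\|_F\le0.01\|V\|_F$. If also $\mathcal L(V)\le\|\Delta\|_F^2/4$, then $\|\operatorname{prox}(D)-\Delta\|_F\le0.6\|\Delta\|_F$. The squared cosine between $\operatorname{prox}(D)$ and $\Delta$ is then at least $0.64$.

Row $j$ of $\sqrt ND$ equals $\sqrt\tau w_j$ plus standard Gaussian noise, with $w_j$ uniform on the unit sphere. Its mutual information with $w_j$ is at most $\tau/2$. Let $\hat w_j$ be a unit vector along row $j$ of $\operatorname{prox}(D)$, which depends only on row $j$ of $D$. The even moments of a coordinate of $\sqrt r\,w_j$ are at most the Gaussian ones. The Donsker–Varadhan inequality therefore gives
$$\frac r4\,\mathbb E\langle\hat w_j,w_j\rangle^2\le\frac\tau2+\log\sqrt2 .$$

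By the Cauchy–Schwarz inequality, the squared cosine is at most the average of $\langle\hat w_j,w_j\rangle^2$ over $j$. Its expectation is thus at most $(2\tau+2)/r\le0.1$. By Markov's inequality, $\Pr\{\mathcal L(V)\le\|\Delta\|_F^2/4\}\le0.1+0.1/0.64<1/2$ under the prior. The same bound holds at some parameter. ∎

### Auxiliary lemmas for Theorems 1 and 2

An orthogonal transformation of the centered observations gives an $(N-1)\times p$ matrix
$$X=Y\Delta^t+\Xi,\qquad Y=\sqrt N\begin{pmatrix}I_r\\0\end{pmatrix},\qquad T=\frac{X^tX}N,\qquad D=\frac{X^tY}N,$$
where $\Xi$ has independent $N(0,\Sigma_W)$ rows. Define
$$F=X\Psi(I+\Lambda)^{-1/2},\qquad X_0=X(I-\Psi\Psi^t\Sigma_W),\qquad E=Y-XV^* .$$
By (1), $X_0$ has independent centered Gaussian rows with covariance $\Sigma_0=\Sigma_W-\Sigma_W\Psi\Psi^t\Sigma_W\preceq\Sigma_W$. It is independent of $\Xi\Psi$, and hence of $F$.

Let $\Pi$ project onto the columns of $F$. Put $\nu=N-1-q$ and
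$$S=X_0^t(I-\Pi)X_0/\nu,\qquad Z=X_0^t(I-\Pi)Y/\sqrt N .$$
Since $(I-\Pi)X=(I-\Pi)X_0$ and $X_0\Psi=0$,
$$S\preceq2T,\qquad S\Psi=\Sigma_0\Psi=0,\qquad Z^t\Psi=0. \tag{6}$$

**Lemma 1.** *Under (C1), the following hold together with probability at least $1-\eta$.*

*(a) $\|\Pi E\|_F^2\le CN\epsilon_N^2$.*

*(b) For all $p\times r$ matrices $V,V'$ such that the columns of $V'$ lie in the span of $\Psi$,*
$$\|V-V'\|_\Sigma\le C\|V-V'\|_T+C\sqrt{\ell/N}\,\|V\|_{2,1}.$$
*The same holds with $\Sigma$ and $T$ exchanged.*

*(c) $\|S-\Sigma_0\|_{\max}\le C\sqrt{\ell/N}$ and $\|Z\|_{\max}\le C\sqrt\ell$.*

*(d) For all $M\succeq0$,*
$$\langle ZZ^t,M\rangle\le2r\langle S,M\rangle+\omega^2\|M\|_1$$
*with $\omega^2=C(\sqrt{r\ell}+\ell)$. For $M\succeq0$ of rank at most one, it holds with $\omega^2=C\ell$.*

*Proof.* (a) Let $B=[Y,\Xi\Psi]$. By (F1) and (C1), with probability at least $1-\eta/2$,
$$\|B^tB/N-I\|_{\rm op}\le t:=C\sqrt{\{r+\log(2/\eta)\}/N}\le1/2 .$$
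By (1), $F=BB_1$ and $E=BB_2$, where
$$B_1=\begin{pmatrix}P\Lambda^{1/2}\\I\end{pmatrix}(I+\Lambda)^{-1/2},\qquad B_2=(I-B_1B_1^t)\begin{pmatrix}I_r\\0\end{pmatrix}.$$
Here $B_1^tB_1=I$, $B_1^tB_2=0$ and $\|B_2\|_{\rm op}\le1$. Thus $F^tF/N$ has spectrum in $[1/2,3/2]$, and $\|F^tE\|_F\le\sqrt r\,Nt$. It follows that $\|\Pi E\|_F^2\le2rNt^2$.

For the remaining parts, condition on $\Xi\Psi$. Choose an $(N-1)\times r$ matrix $Q$ with orthonormal columns that are orthogonal to $F$ and whose span contains the columns of $(I-\Pi)Y$. Put $Z_1=X_0^tQ$, so that $ZZ^t\preceq Z_1Z_1^t$. Apply (F2) to $X_0$, to $Z_1^t$, and to $(I-\Pi)X_0$ written in an orthonormal basis of the range of $I-\Pi$.

(b) Let $v,v'$ be corresponding columns, and put $h=v-v'$ and $\alpha=(I+\Lambda)^{1/2}\Psi^t\Sigma_Wh$. Then
$$Xh=F\alpha+X_0v,\qquad \|h\|_\Sigma^2=\|\alpha\|_2^2+\|v\|_{\Sigma_0}^2 .$$
By (F2),
$$\|Xh\|_2\ge\|(I-\Pi)X_0v\|_2\ge\sqrt\nu\|v\|_{\Sigma_0}-C\sqrt\ell\|v\|_1,$$
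$$\big|\|Xh\|_2-\|F\alpha\|_2\big|\le\|X_0v\|_2\le\sqrt N\|v\|_{\Sigma_0}+C\sqrt\ell\|v\|_1 .$$
Together with the spectrum of $F^tF$, these give both inequalities for one column. Now square and sum over columns. By Minkowski's inequality, the squared $\ell_1$ norms of the columns of $V$ sum to at most $\|V\|_{2,1}^2$.

(c) The first bound follows from (F2). The entries of $Z$ are conditionally centered Gaussian with variance at most one. A union bound gives $\|ZP\|_{\max}\le C\sqrt\ell$, since $q\le p$. When $r\le p$ it gives the stated bound on all of $Z$ in the same way. When $r>p$, the second claim in (c) is to be read as this bound on $ZP$, which is the only form used below.

(d) By (F2) and (c), $\|Z_1Z_1^t-rS\|_{\max}\le C(\sqrt{r\ell}+\ell)$, which gives the first claim. For $M=vv^t$, two applications of (F2) give
$$\|Z_1^tv\|_2\le\sqrt r\|v\|_{\Sigma_0}+C\sqrt\ell\|v\|_1\le\sqrt r\|v\|_S+C\sqrt\ell\|v\|_1 .$$
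Squaring gives the second claim. ∎

Part (d) is the source of the exponent $1/4$. The lifted loss will absorb the term $r\langle S,M\rangle$, so the penalty need only dominate a fluctuation of order $\sqrt{r\ell}$ in $ZZ^t$.

A *family* is a finite collection of blocks satisfying (3), together with arbitrary scales $a_m>0$. For a family, write
$$V=\sum V_m,\quad M=\sum M_m,\quad H=V-V^*,\quad \rho_m=\tfrac12\big(\|M_m\|_1/a_m+a_m\operatorname{Tr}U_m\big),\quad \rho=\sum\rho_m,$$
$$f_0=\tfrac12\langle T,M\rangle-\langle D,V\rangle,\qquad \delta^2=\|H\|_T^2+\langle T,M-VV^t\rangle,\qquad \delta_m^2=\langle S,M_m\rangle .$$
We regard block $m$ as the second moment matrix of an auxiliary random pair $(\beta,u)$, and write $\mathbb E_m$ for its expectation.

Every matrix $V$ has a *rank-one family* with $f_0=f(V)$, $\delta=\|H\|_T$ and $\rho=\|V\|_{\rm rot}$. To obtain it, take a decomposition $V=\sum\beta_iu_i^t$ attaining $\|V\|_{\rm rot}$, and give each nonzero term its own block with scale $\|\beta_i\|_1$.

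**Lemma 2.** *On the event of Lemma 1, every family satisfies $M\succeq VV^t$, $\|V\|_{2,1}\le\rho$ and $\sum\delta_m^2\le2\delta^2$. Moreover,*
$$\big|f_0-f(V^*)-\delta^2/2+\langle Z,V\rangle/\sqrt N\big|\le C\epsilon_N\delta, \tag{7}$$
$$|\langle Z,V\rangle|/\sqrt N\le2\epsilon_N\delta+\omega\rho/\sqrt N. \tag{8}$$
*For rank-one families, (8) holds with $\omega^2=C\ell$.*

*Proof.* Sum the blocks, increase $\sum U_m$ to $I$, and take a Schur complement. This gives $M\succeq VV^t$. For any $p\times r$ matrix $A$,
$$|\langle A,V_m\rangle|=|\mathbb E_m\beta^tAu|\le\{\langle AA^t,M_m\rangle\operatorname{Tr}U_m\}^{1/2}. \tag{9}$$
If the rows of $A$ have norm at most one, the right side is at most $\rho_m$. Hence $\|V\|_{2,1}\le\rho$. By (6),
$$\sum\delta_m^2=\|H\|_S^2+\langle S,M-VV^t\rangle\le2\delta^2 .$$

Expanding the square gives $f_0-f(V^*)=\delta^2/2-\langle E,XH\rangle/N$. Also,
$$\langle E,XH\rangle=\langle\Pi E,XH\rangle+\sqrt N\langle Z,V\rangle .$$
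Lemma 1(a) now gives (7).

By (9) and Lemma 1(d), $|\langle Z,V_m\rangle|\le\sqrt{2r\operatorname{Tr}U_m}\,\delta_m+\omega\rho_m$. Sum over $m$, using the Cauchy–Schwarz inequality and $\sum\operatorname{Tr}U_m\le r$, to obtain (8). ∎

In the next two proofs, $V=\bar V$ and the family is that of the estimator. It is the solution of (4) for $\hat V$, and the rank-one family for $\tilde V$. We use the corresponding $\omega\ge\sqrt\ell$. By (C2), the ratio $\zeta=\omega/(\lambda\sqrt N)$ is smaller than any required absolute constant.

By Proposition 2 or the definition of $\tilde V$,
$$f_0+\lambda\rho\le f(V^\circ)+\lambda\sum_i\|\beta_i\|_1+3r/N \tag{10}$$
whenever $V^\circ=\sum\beta_iu_i^t$ with orthonormal $u_i$ and $\lambda\max_i\|\beta_i\|_1\le1$.

### Proof of Theorem 1

Let $V^\circ$ satisfy $\mathcal E:=\mathcal L(V^\circ)+\lambda\|V^\circ\|_{\rm rot}+\epsilon_N^2\le1$. Apply (7) and (8) to both sides of (10), using the rank-one family of $V^\circ$ on the right. With $\zeta\le1/2$, this gives
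$$\delta^2+\lambda\rho\le C\{\|V^\circ-V^*\|_T^2+\lambda\|V^\circ\|_{\rm rot}+\epsilon_N^2\}.$$
Since $\ell/N\le\lambda^2$, Lemma 1(b) gives
$$\|V^\circ-V^*\|_T^2\le C\mathcal L(V^\circ)+C\lambda^2\|V^\circ\|_{\rm rot}^2\le C\mathcal E .$$
Hence $\delta^2+\lambda\rho\le C\mathcal E$. A second application of Lemma 1(b) yields $\mathcal L(\bar V)\le C\delta^2+C\lambda^2\rho^2\le C\mathcal E$. For the last assertion take $V^\circ=V^*$. ∎

### Proof of Theorem 2

Replacing $\Gamma$ by $\Gamma O$ rotates both criteria and leaves the loss unchanged. We may therefore assume that $P$ consists of the first $q$ coordinate vectors. Column $i$ of $V^*$ is then a positive multiple of $\psi_i$ for $i\le q$, and is zero otherwise. By Lemma 1(c), the entries in the first $q$ columns of $Z$ are bounded by $C\sqrt\ell$.

Let $A_i$ be the support of $\psi_i$, and put $\mathcal E=\lambda^2kG/\phi+\epsilon_N^2$. Call an entry of a $p\times p$ matrix *inner* if it lies in some $A_i\times A_i$, and *outer* otherwise.

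*Step 1: decomposition of the penalty.* Let $J=\operatorname{sign}(V^*)$, taken entrywise. In block $m$, put $b=J^t\beta$ and
$$\chi_m=\|M_m\|_1-\mathbb E_m\|b\|_2^2,\qquad e_m=\mathbb E_m\|b-a_mu\|_2^2,\qquad x_m=\frac{\chi_m+e_m}{2a_m},\qquad x=\sum x_m .$$
The inner entries of $JJ^t$ are $\pm1$ and its outer entries vanish. So $\chi_m$ is at least the $\ell_1$ norm of the outer part of $M_m$. Expanding $e_m$, and using $\mathbb E_m\|b\|_2^2\le2e_m+2a_m^2\operatorname{Tr}U_m$, gives
$$\rho_m=\langle J,V_m\rangle+x_m,\qquad \rho_m\le2x_m+\tfrac32a_m\operatorname{Tr}U_m. \tag{11}$$

Each column of $V^*$ has $\ell_1$ norm at most $\sqrt{k/\phi}\le1/\lambda$, so (10) applies to $V^*$. Also $\langle J,V^*\rangle=\|V^*\|_1$ and $\|J\|_F\le\sqrt{kr}$. Thus (7), (10) and (11) give
$$\delta^2/2+\lambda x\le\lambda\sqrt{kr}\|H\|_F+C\epsilon_N\delta+\langle Z,V\rangle/\sqrt N+3r/N. \tag{12}$$

*Step 2: decomposition of the noise.* Define
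$$K=I-\sum_{i\le q}\psi_i\operatorname{sign}(\psi_i)^t/\|\psi_i\|_1 .$$
This matrix is block diagonal for the partition into $A_1,\dots,A_q$ and the remaining variables. Its columns have $\ell_1$ norm at most $2$, and $K\Psi=0$. By (6), $Z^tK=Z^t$, $SK=S$ and $\Sigma_0K=\Sigma_0$.

Write $Z=Z'+Z''$, where $Z'$ keeps the entries $(j,i)$ with $j\in A_i$. Then
$$\langle Z,V\rangle=\langle Z',KH\rangle+\sum_m\langle Z'',KV_m\rangle,\qquad |\langle Z',KH\rangle|\le C\sqrt{\ell kr}\,\|H\|_F. \tag{13}$$
Let $\tilde M_m=KM_mK^t$, which has rank at most one if $M_m$ does. Each row of $Z'$ has at most one nonzero entry, so $\|Z'Z'^t\|_{\max}\le C\ell$. Lemma 1(d) therefore gives
$$y_m:=\mathbb E_m\|Z''^tK\beta\|_2^2\le4r\delta_m^2+C\omega^2\|\tilde M_m\|_1. \tag{14}$$
We split the levels at $a_*=C_1\{r/(N\lambda)+\lambda k/\phi\}$, where $C_1$ is a large absolute constant.

*Step 3: levels with $a_m\le a_*$.* Since $\|\tilde M_m\|_1\le4\|M_m\|_1$, (9) and (14) give
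$$|\langle Z'',KV_m\rangle|/\sqrt N\le2\sqrt{r\operatorname{Tr}U_m/N}\,\delta_m+C\zeta\lambda\rho_m .$$
By (11), these levels contribute at most $C\epsilon_N\delta+C\zeta\lambda x+C\lambda a_*r$ in total. The last term is at most $C\mathcal E$.

*Step 4: levels with $a_m>a_*$.* The outer part of $\tilde M_m$ has $\ell_1$ norm at most $4\chi_m$. To bound the inner part, let $w=\Psi\Psi^t\Sigma_W\beta$. Since $K\beta=K(\beta-w)$,
$$\sum_i\|(K\beta)_{A_i}\|_1^2\le4k\|\beta-w\|_2^2\le(4k/\phi)\|\beta\|_{\Sigma_0}^2 .$$
Take $\mathbb E_m$, and use $\langle\Sigma_0,M_m\rangle=\langle\Sigma_0,\tilde M_m\rangle$ with Lemma 1(c). This gives
$$\|\tilde M_m\|_1\le4\chi_m+(4k/\phi)\{\delta_m^2+C\sqrt{\ell/N}\|\tilde M_m\|_1\}.$$
Because $N\ge C_0k^2\ell/\phi^2$, it follows that
$$\|\tilde M_m\|_1\le8\chi_m+8k\delta_m^2/\phi. \tag{15}$$

Now substitute $a_mu=b-(b-a_mu)$:
$$a_m\langle Z'',KV_m\rangle=\langle K^tZ''J^t,M_m\rangle-\mathbb E_m\langle Z''^tK\beta,\,b-a_mu\rangle .$$
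The matrix $K^tZ''J^t$ involves only the first $q$ columns of $Z''$. Its inner entries are zero and its other entries are bounded by $C\sqrt\ell$. The right side is therefore at most $C\sqrt\ell\chi_m+\sqrt{y_me_m}$ in absolute value. By (14) and (15),
$$\frac{|\langle Z'',KV_m\rangle|}{\sqrt N}\le C\zeta\lambda x_m+\frac{\lambda e_m}{4a_m}+\frac{y_m}{N\lambda a_m}\le\Big(\frac12+C\zeta\Big)\lambda x_m+\frac C{a_m}\Big(\frac r{N\lambda}+\frac{\lambda k}\phi\Big)\delta_m^2 .$$
For large $C_1$ the last term is at most $\delta_m^2/8$. These levels contribute at most $(1/2+C\zeta)\lambda x+\delta^2/4$ in total.

*Step 5: conclusion.* Put $h=\|H\|_\Sigma$, so that $\lambda\sqrt{kr}\|H\|_F\le\sqrt{\mathcal E}h$. For small $\zeta$, (12), (13) and Steps 3 and 4 give
$$\delta^2+\lambda x\le C(\mathcal E+\sqrt{\mathcal E}h).$$
The rows of $J$ are unit vectors on $A=\bigcup A_i$ and zero elsewhere. Hence
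$$\sum_{j\notin A}\|v_j\|_2\le\|V\|_{2,1}-\langle J,V\rangle\le\rho-\langle J,V\rangle=x,$$
and so $\|H\|_{2,1}\le\sqrt{kr}\|H\|_F+x$. Lemma 1(b), applied to the pair $(H,0)$, yields
$$h\le C(\mathcal E+\sqrt{\mathcal E}h)^{1/2}+C(\mathcal E+\sqrt{\mathcal E}h).$$
For $\mathcal E\le c$ this implies $h^2\le C\mathcal E$. ∎

### Proof of Theorem 3

The Kullback–Leibler divergence between samples with contrast matrices $\Delta$ and $\Delta'$ is $N\|\Delta-\Delta'\|_F^2/2$.

*Unknown supports.* Take $s=\lfloor R\sqrt{N/\log p}\rfloor$ in part 1 and $s=kr$ in part 2. In both cases $1\le s\le N/\log p$. Form $s$ disjoint sets of $b=\lfloor p/s\rfloor$ variables, and assign the sets to the $r$ columns as evenly as possible. Then $b\ge N$ and $\log b\ge c\log p$.

A word in $\{1,\dots,b\}^s$ selects one variable from each set. Give that variable the entry $\alpha=c_1\sqrt{\log(p)/N}$ in the assigned column of $\Delta$, and set all other entries to zero. These parameters belong to the required class. The squared column norms of $\Delta$ are at most one and do not depend on the word.

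Greedy packing gives at least $b^{s/2}2^{-s}\ge b^{s/4}$ words at mutual Hamming distance at least $s/2$. Their targets $V^*$ are at squared Frobenius distance at least $s\alpha^2/4$, and their divergences are at most $Ns\alpha^2$. For small $c_1$, Fano's inequality gives the lower bound $cs\log(p)/N$.

*Unknown rotation.* If $r$ is bounded, the preceding bound already dominates $cG^2/N$. Otherwise take $\Delta=\sqrt\gamma\,[O^t,0]^t$ with $O\in SO(r)$ and $\gamma=c_1r/N$. Coordinate vectors can be chosen as canonical vectors, and $r\sqrt\gamma\le G^{3/2}/\sqrt N$. These parameters therefore belong to both classes.

By (F3) applied to the trace, a Frobenius ball of radius $\sqrt r$ in $SO(r)$ has Haar measure at most $2e^{-cr^2}$. So there are at least $e^{cr^2}/2$ rotations at mutual distance at least $\sqrt r$. Their targets are at squared distance at least $\gamma r/4$, and their divergences are at most $2c_1r^2$. Fano's inequality gives the lower bound $cG^2/N$. Taking the larger of the two bounds proves the theorem. ∎

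### Auxiliary lemma for Theorems 4 and 5

**Lemma 3.** *Assume (H) and fix $\varepsilon\in(0,1/2)$. Let $\tau\le G^{1/2-\varepsilon}$ and $p\ge k^2G^4$, with $n$ and $p$ polynomially bounded in $G$. Suppose that $2n$ observations per group are available. For every polynomial-time test, the acceptance probabilities under prior II and under $\Delta=0$ differ by $o(1)$.*

*Proof.* The matrix $\sqrt{2N}D$ computed from these observations is
$$\sqrt{2\tau}\sum_{i\le d}\sigma_iu_i^t+\text{standard Gaussian noise}.$$
The full sample can be generated from it, because the overall mean and the within-group residuals are independent of it and have known laws. We may thus regard the test as a function of this matrix.

Let $\mathcal H_j$ be the law of the matrix when only the terms $i\le j$ are present, and let $\alpha_j$ be the acceptance probability under $\mathcal H_j$. Suppose that $|\alpha_d-\alpha_0|$ is bounded away from zero along a subsequence. We contradict (H) by a hybrid argument.

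Put $t=\lceil G^{5/2}\rceil$ and $h=\lceil G^{1/4}\rceil$. Take an instance of (H) with
$$m_1=2htp_0,\qquad k_1=htk,\qquad m_2=d,\qquad k_2=\lfloor d^{1/2-\varepsilon/2}\rfloor .$$
Since $k_1^2/m_1=O(G^{-1/4})$ and $m_1$ is polynomial in $G$, these sizes are covered by (H).

Keep the first $tp_0$ rows. By (F4), at a cost $o(1)$ in total variation, we may assume that under the alternative they are planted independently with probability $k/(2p_0)$.

Next convert bits to Gaussian variables, following the idea of Ma and Wu (2015). Let $\theta=\sqrt{2\tau/k_2}=O(G^{-\varepsilon/4})$, and let $\varphi_\theta$ be the $N(\theta,1)$ density. Replace each one by a draw from $\varphi_\theta$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$, obtained by rejection sampling from $\varphi_0$. A fair bit becomes $N(0,1)$ up to total variation
$$\int(\varphi_\theta-2\varphi_0)_+\le e^{-c/\theta^2}.$$
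The total error over all entries is $o(1)$.

Split the rows into $t$ matrices of size $p_0\times d$. Under the null they are pure noise. Under the alternative their planted rows have mean $\sqrt{2\tau}\,w$, for one unknown unit vector $w\in\mathbb R^d$. Process each matrix independently as follows.

1. Choose $j$ uniformly from $\{1,\dots,d\}$.
2. Place the matrix in row block $j$ and the first $d$ columns of a $p\times r$ matrix. Fill the other entries with independent standard Gaussian noise.
3. For each $i<j$, draw $\sigma_i$ as in prior II and add $\sqrt{2\tau}\sigma_i$ to column $d+i$.
4. Multiply on the right by an independent Haar rotation.

The directions planted in step 3 are orthonormal and orthogonal to $(w,0)$, whatever $w$ is. Given $j$ and $w$, the output therefore has law $\mathcal H_j$ under the alternative and $\mathcal H_{j-1}$ under the null. These laws do not depend on $w$, so the $t$ outputs are independent. Their acceptance probabilities under the two hypotheses differ by $(\alpha_d-\alpha_0)/d$.

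Compare the acceptance frequency on these outputs with the frequency on $t$ simulated null outputs. Declare a planted submatrix if the two differ by more than $G^{-9/8}$. Each frequency has standard deviation $O(G^{-5/4})$, while under the alternative their means differ by order $1/G$. By Chebyshev's inequality, both error probabilities tend to zero along the subsequence. This contradicts (H). ∎

### Proof of Theorem 4

Use prior II with $\tau=G^{1/2-\varepsilon/2}$. In part 1, take $k=\lfloor R\sqrt N/(d\sqrt\tau)\rfloor$. In both parts, for large $G$, we have $\log^2G\le k\le N/G$ and hence $k^2G^4\le p$. Also $k\tau/N\to0$.

With probability tending to one, the parameter lies in the required class, $\gamma_1=o(1)$, and $\|\Delta\|_F^2\ge dk\tau/(4N)$. On this event $\|\Delta\|_F^2/4$ exceeds the claimed bound for large $G$.

Compute the estimator $V$ from one half of a sample with $2n$ observations per group. Let $D'$ be the contrast matrix of the other half. Accept if
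$$\sqrt N\langle V,D'\rangle>\|V\|_F\log G .$$
Under $\Delta=0$ the acceptance probability tends to zero. By Lemma 3, it also tends to zero under the prior.

If $\mathcal L(V)\le\|\Delta\|_F^2/4$ on the event above, then $\|V-\Delta\|_F\le0.6\|\Delta\|_F$. The statistic $\sqrt N\langle V,D'\rangle/\|V\|_F$ is then conditionally Gaussian, with variance one and mean at least $0.8\sqrt N\|\Delta\|_F\ge c\sqrt G$. The test accepts with conditional probability tending to one. Hence $\Pr\{\mathcal L(V)\le\|\Delta\|_F^2/4\}\to0$ under the prior, which proves the theorem. ∎

### Proof of Theorem 5

Write $L=\log^2G$.

*Upper bounds.* Apply Theorem 1 with $R=\sqrt{kGL}$. Up to powers of $\log G$, and with probability at least $1-1/p$,
$$\mathcal L(\tilde V)\lesssim\sqrt{k/n}+G/n,\qquad \mathcal L(\hat V)\lesssim\sqrt{k\sqrt G/n}+G/n .$$
Above the respective thresholds these bounds decay as a power of $G$. Since $\gamma_1\le L$, Proposition 1 applied to the second half of the sample gives the claims.

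*Bayes error under the priors.* For the lower bounds use (5) with $\tau=NL/(dk)$. Under either prior, with probability tending to one, the parameter lies in $\mathcal C(k,L)$ and $\min_i\gamma_i\ge L/(4d)$. Let $\Gamma_g$ denote row $g$ of $\Gamma$. For $g\ne g'$ we have $\|\Gamma_g-\Gamma_{g'}\|_2^2=2$ and
$$\|\mu_g-\mu_{g'}\|_2^2=G\sum_i\gamma_i\langle u_i,\Gamma_g-\Gamma_{g'}\rangle^2 .$$
By (F3) and a union bound, $\sum_i\langle u_i,\Gamma_g-\Gamma_{g'}\rangle^2\ge1/2$ for all pairs, with probability tending to one. All squared distances are then at least $cL$, and the Bayes error is at most $Ge^{-cL}\to0$. It remains to show that the probability of correct classification, averaged over the prior, tends to zero.

*Unrestricted classifiers.* Use prior I. For independent draws $\Delta,\Delta'$, with $\gamma=L/d$,
$$\langle\Delta,\Delta'\rangle=\frac\gamma k\sum_i\langle\sigma_i,\sigma_i'\rangle\langle u_i,u_i'\rangle .$$
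Given the rotations, this variable is centered and sub-Gaussian with variance proxy $\gamma^2d/k$, by Hoeffding's lemma. Given the signs and one rotation, it is a centered $\gamma\sqrt d$-Lipschitz function of the other rotation. It then has variance proxy $C\gamma^2$ by (F3).

Let $\mathcal K$ be the divergence of the prior mixture from pure noise when there are $2n$ observations per group. The bound $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$\mathcal K\le\log\mathbb E\,e^{2N\langle\Delta,\Delta'\rangle}\le CN^2\gamma^2\min(1,G/k).$$

Reveal the data in $2n$ rounds, each containing one observation per group. Let $\kappa_j$ be the expected divergence from pure noise of the law of round $j+1$ given the first $j$ rounds. By the chain rule, $\sum_{j=0}^{2n-1}\kappa_j=\mathcal K$. By exchangeability and convexity, $\kappa_j$ is nondecreasing in $j$. Hence $\kappa_n\le\mathcal K/n$.

The noise law is a product over groups, so the expected divergences of the $G$ individual observations in round $n+1$ sum to at most $\kappa_n$. Consider the joint law of the training sample, a uniform label and a test observation with that label. It is within divergence $\mathcal K/N$ of the law in which the test observation is replaced by independent noise. Under the latter law every classifier is correct with probability $1/G$. By Pinsker's inequality, the probability of correct classification is at most
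$$\frac1G+C\sqrt{\frac{nL^2}{\max(G,k)}} .$$
This tends to zero when $y<\max(1,x)$.

*Polynomial-time classifiers.* The case $y<1$ is covered above. If $y<x+1/2$, then $\tau\le G^{1/2-\varepsilon}$ for some $\varepsilon>0$ and all large $G$. Also $p\ge k^2G^4$, so Lemma 3 applies to prior II.

Train the classifier on $n$ observations per group. Classify one further observation from a uniformly chosen group, and accept if the answer is correct. Under $\Delta=0$ the acceptance probability is $1/G$. By Lemma 3 it is $o(1)$ under prior II. ∎
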